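# A Short Proof of the Regret Bound for Posterior Sampling in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) explores by planning in one randomly drawn model per episode. For rewards and transitions given by Bayesian linear regression, the main theorem of Fan and Ming (2021) bounds its Bayesian regret by $\tilde O(H^{3/2}d\sqrt T)$, for $T$ steps, episodes of length $H$ and state-action dimension $d$. We give a short, self-contained proof. We compare the true and sampled models over a whole episode, by reflecting the sampled model through the true one and applying the AM–GM inequality to the two likelihood ratios. The regret then reduces to a telescoping sum of log-determinants. The proof needs no Bellman recursion and no confidence sets, and it treats rewards and transitions together. Under the same assumptions it gives the stronger bound $\tilde O(d\sqrt{HT})$. Without any bound on the visited states, it gives $\tilde O(Hd\sqrt T)$.

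## 1. Introduction

An agent in an unknown Markov decision process (MDP) has to earn reward while it is still learning how the system behaves. PSRL (Strens, 2000; Osband et al., 2013) applies the idea of Thompson (1933) to this problem: draw a model from the posterior and follow its optimal policy for one episode. In continuous spaces the analysis faces two difficulties. A small model error can grow along a trajectory, and the points at which the error matters depend on the error itself.

**Frequentist Regrets with Optimism.** Kakade et al. (2020) study linearly parameterized dynamics with Gaussian noise, and their work is the closest to ours in technique. They bound value differences through the second moment of the cumulative cost, using a stopping-time martingale. They measure model error in a weighted spectral norm and sum it with a determinant potential. Their theorem concerns an optimistic algorithm, and they conjecture that their methods also give a Bayesian bound for posterior sampling.

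**Bayesian Regrets with Posterior Sampling.** The bounds of Osband and Van Roy (2014) and Chowdhury and Gopalan (2019) contain a Lipschitz constant whose dependence on $H$ is implicit. Fan and Ming (2021) observe that transition noise makes this constant $O(H)$, and state the bound $\tilde O(H^{3/2}d\sqrt T)$. Flynn et al. (2026) prove $\tilde O(H\sqrt{\gamma_TT})$ on unbounded state spaces, where $\gamma_T$ is the expected information gain. They assume a known reward and a bounded Hölder kernel, which excludes the linear kernel on $\mathbb R^d$. Goo and Hong (2026) obtain minimax rates for two other model classes, tabular and linear-mixture MDPs.

**Limitations of Existing Proofs.** Fan and Ming expand the regret by the Bellman equation and bound each term with a total variation lemma. They take union bounds over coordinates, steps and episodes, keep the point of largest variance in each episode, and invoke an information gain theorem. They then repeat the argument for rewards. One of these steps uses a fixed-point tail bound at model-dependent points, which it does not cover (Section 3.3). Flynn et al. control model errors uniformly, by chaining and the Borell–TIS inequality. This leads us to ask: *can the theorem be proved without following the model error one step at a time?*

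**Our Results.** We prove the theorem from three lemmas of a few lines each. **First**, one change of measure replaces the Bellman expansion, the Lipschitz estimate and the separate reward analysis (Section 3.2). **Second**, one moment bound and Hölder's inequality handle the dependence between models and trajectories, with no failure events to track (Sections 3.3 and 3.4). **Third**, the resulting bound is smaller by a factor of $H$. Beyond elementary inequalities and Gaussian conjugacy, the main proof uses only the size of a net on the sphere.

## 2. Preliminaries

### 2.1 Problem Formulation

We use the setting of Fan and Ming (2021). States lie in $\mathbb R^{d_s}$ and actions in $\mathcal A\subset\mathbb R^{d_a}$. Write $h=(s,a)$ and $d=d_s+d_a$. In an MDP $M$, an episode starts from $s_1\sim\rho$ and evolves by
$$s_{i+1}=f^M(h_i)+\epsilon_{f,i},\qquad r_i=\bar r^M(h_i)+\epsilon_{r,i},\qquad i=1,\dots,H.$$
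The noises $\epsilon_{f,i}\sim\mathcal N(0,\sigma_f^2I)$ and $\epsilon_{r,i}\sim\mathcal N(0,\sigma_r^2)$ are independent, with $\sigma_f,\sigma_r>0$. A policy $\mu$ chooses $a_i$ from $s_i$ and may depend on $i$. The return is $G=\sum_ir_i$, and the value is $V_\mu^M=\mathbb E_\mu^M[G]$. As the definition of PSRL requires, an optimal policy $\mu^M$ is given as a measurable function of $M$.

The true MDP $M^*$ is drawn from the prior. The history $\mathcal H_k$ contains all tuples $(s_i,a_i,r_i,s_{i+1})$ seen before episode $k$. In that episode PSRL draws a fresh sample $M^k$ from the posterior given $\mathcal H_k$ and plays $\mu^k=\mu^{M^k}$. With $\mu^*=\mu^{M^*}$ and $K=\lceil T/H\rceil$,
$$\mathrm{BayesRegret}(T)=\sum_{k=1}^K\mathbb E\big[V_{\mu^*}^{M^*}-V_{\mu^k}^{M^*}\big].$$
We take $T\ge H$, so that $KH\le2T$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The notation $\tilde O$ hides logarithms and problem constants.

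We measure the size of returns by any measurable function $b$ such that
$$\mathbb E_\mu^M[G^2]\le b(M)^2\ \text{ for all }\mu,\qquad B:=\|b(M^*)\|_{L^4}<\infty.$$

### 2.2 Gaussian Process Assumption

The reward and each coordinate of the transition have independent Gaussian process priors with linear kernel $h^\top\Sigma_ph'$, where $\Sigma_p\succ0$. Equivalently, $f^M(h)=Wh$ and $\bar r^M(h)=w^\top h$, where $w$ and the rows of $W$ are independent $\mathcal N(0,\Sigma_p)$ vectors.

We combine these into one regression with $m=d_s+1$ outputs. Put
$$\sigma=\min(\sigma_f,\sigma_r),\qquad x_i=\Sigma_p^{1/2}h_i/\sigma,\qquad y_i=(s_{i+1}/\sigma_f,\ r_i/\sigma_r).$$
Then
$$y_i=\Theta x_i+\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,I_m),\tag{1}$$
where $\Theta\in\mathbb R^{m\times d}$ has independent rows with priors $\mathcal N(0,v_jI)$, $0<v_j\le1$. We identify $M$ with $\Theta$.

Let $x_{k,i}$ be the input at step $i$ of episode $k$, and define
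$$A_k=I+\sum_{l<k}\sum_{i=1}^Hx_{l,i}x_{l,i}^\top,\qquad g_k=\log\det A_{k+1}-\log\det A_k.$$
The agent's choices depend on $\Theta^*$ only through past observations. The likelihood of $\mathcal H_k$ is therefore proportional to $\exp(-\frac12\sum\|y-\Theta x\|^2)$, summed over past steps. Completing the square shows that, given $\mathcal H_k$, the rows of $\Theta^*$ are independent Gaussians with covariances
$$\big(A_k+(v_j^{-1}-1)I\big)^{-1}\preceq A_k^{-1}.\tag{2}$$

Fan and Ming make two boundedness assumptions.

- **(A1)** $|\bar r^M|\le R_{\max}$ (their Section 2.1). By Minkowski's inequality, this allows $b=B=HR_{\max}+\sigma_r\sqrt H$.
- **(A2)** Visited pairs stay in a bounded set, so that $h^\top\Sigma_ph\le C_1$ (their Section 2.2 and Appendix C).

These are idealizations, since Gaussian weights and states are unbounded. Our main inequality (5) assumes neither, and they serve only to evaluate its right-hand side. Appendix A removes (A2). Appendix B covers the usual ways of making (A1) hold exactly.

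## 3. Bayesian Regret Analysis

### 3.1 Regret Decomposition

Given $\mathcal H_k$, the matrices $\Theta^k$ and $\Theta^*$ are independent and identically distributed. Their optimal values therefore have the same mean. This gives the identity of Osband et al. (2013):
$$\mathrm{BayesRegret}(T)=\sum_{k=1}^K\mathbb E[\tilde\Delta_k],\qquad\tilde\Delta_k=V_{\mu^k}^{\Theta^k}-V_{\mu^k}^{\Theta^*}.\tag{3}$$
It remains to compare the values of one policy in two models.

### 3.2 Comparing Two Models over a Whole Episode

**Lemma 1** (Value difference by reflection). *Fix a policy $\mu$ and models $\Theta$ and $\Theta'=\Theta+D$. Let $Q=\sum_{i=1}^H\|Dx_i\|^2$. Then*
$$V_\mu^{\Theta'}-V_\mu^{\Theta}\le\big(b(\Theta')+b(\Theta)\big)\sqrt{\mathbb E_\mu^{\Theta}\min(3,Q)}.$$

*Proof.* All expectations are under $(\Theta,\mu)$. By (1), the trajectory $(s_1,y_1,\dots,y_H)$ has density $\prod_i\varphi(y_i-\Theta x_i)$ with respect to $\rho\otimes\text{Lebesgue}$, where $\varphi$ is the standard Gaussian density. Each $x_i$ is a function of the earlier coordinates, and this function is the same in every model.

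Put $N=\sum_i\langle Dx_i,\varepsilon_i\rangle$. The likelihood ratios of $\Theta+D$ and of its reflection $\Theta-D$, relative to $\Theta$, are
$$L_\pm=e^{\pm N-Q/2},\qquad\text{so that}\quad\mathbb EL_\pm=1,\quad L_+L_-=e^{-Q}.$$
The AM–GM inequality for the three numbers $\sqrt{L_+},\sqrt{L_+},L_-$ gives $2\sqrt{L_+}+L_-\ge3e^{-Q/3}$. Taking expectations,
$$\mathbb E\big(\sqrt{L_+}-1\big)^2=2-2\,\mathbb E\sqrt{L_+}\le3\,\mathbb E\big(1-e^{-Q/3}\big)\le\mathbb E\min(3,Q).\tag{4}$$
By Cauchy–Schwarz,
$$V_\mu^{\Theta'}-V_\mu^\Theta=\mathbb E\big[G(L_+-1)\big]\le\big\|G\sqrt{L_+}+G\big\|_{L^2}\,\big\|\sqrt{L_+}-1\big\|_{L^2}.$$
The first factor is at most $b(\Theta')+b(\Theta)$, because $\mathbb E[G^2L_+]=\mathbb E_\mu^{\Theta'}[G^2]$. The second is bounded by (4). $\square$

**Remark.** Lemma 1 is a relative of the self-bounding simulation lemma of Kakade et al. (2020), without its factor $\sqrt H$ or its stopping time. The left side of (4) is a squared Hellinger distance. Bounds on distances between processes in terms of their one-step distances are known in much greater generality (Kabanov et al., 1986; Foster et al., 2024, Lemma D.2). Foster et al. (2021) use the Hellinger distance between trajectory laws to compare values. What we add is the derivation of (4) by reflection, which we have not seen elsewhere.

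### 3.3 Connecting Model Error with Posterior Covariances

We now bound $\min(3,Q)$ by a product of two factors. One depends only on the models and the history, and the other telescopes. Let
$$Z_k=(\Theta^k-\Theta^*)A_k^{1/2},\qquad Q_k=\sum_{i=1}^H\|(\Theta^k-\Theta^*)x_{k,i}\|^2.$$

**Lemma 2** (Upper bound by a log-determinant). *On every trajectory,*
$$\min(3,Q_k)\le\big(3+\|Z_k\|^2\big)\,g_k.$$

*Proof.* Let $S=\sum_iA_k^{-1/2}x_{k,i}x_{k,i}^\top A_k^{-1/2}$ and $u=\operatorname{tr}S$. Then $Q_k\le\|Z_k\|^2u$. Since $S\succeq0$, we also have $1+u\le\det(I+S)=e^{g_k}$. A minimum is at most a weighted average, so
$$\min(3,Q_k)\le\frac{3u+Q_k}{1+u}\le\big(3+\|Z_k\|^2\big)\frac u{1+u}.$$
Finally, $u/(1+u)\le\log(1+u)\le g_k$. $\square$

**Lemma 3** (Size of the normalized error). *For every $k$,*
$$\big\|\,3+\|Z_k\|^2\,\big\|_{L^2}\le49(m+d).$$

*Proof.* Condition on $\mathcal H_k$. By (2), the rows of $Z_k$ are independent centered Gaussians with covariances at most $2I$. So for unit vectors $p$ and $q$, the variable $p^\top Z_kq$ is a centered Gaussian with variance at most $2$.

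The unit sphere of $\mathbb R^n$ has a $\frac14$-net of at most $9^n$ points (Vershynin, 2018, Corollary 4.2.13). Take such nets in $\mathbb R^m$ and $\mathbb R^d$. Rounding the top singular vectors of $Z_k$ to the nets gives a pair with $p^\top Z_kq\ge\|Z_k\|/2$. The Gaussian tail bound, summed over all pairs, yields
$$\mathbb P\big(\|Z_k\|^2>t\big)\le9^{m+d}e^{-t/16}.$$
Thus $\|Z_k\|^2$ is stochastically dominated by $16(m+d)\log9+16\xi$, where $\xi$ is a standard exponential variable. The norm in question is at most $3+16(m+d)\log9+16\sqrt2$. This is at most $49(m+d)$, because $m+d\ge2$. $\square$

**Remark.** Lemma 2 is a form of the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011), combined with the spectral norm as in Kakade et al. (2020). Lemma 3 is the textbook net bound for a Gaussian matrix. Zhu et al. (2026) use the same normalized difference for linear bandits, where it has a single row.

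It matters that Lemma 2 holds on every trajectory. Lemma 3 of Fan and Ming derives a tail bound for a fixed $h$ and applies it at the visited pairs, which depend on both models. Such a substitution can fail. If $w$ and $w'$ are independent $\mathcal N(0,I_d)$ vectors, then $(w'-w)^\top a\sim\mathcal N(0,2)$ for each fixed unit vector $a$. At the greedy action $a=w'/\|w'\|$, however, its mean has order $\sqrt d$.

### 3.4 Regret with Linear Kernels

**Theorem 1.** *In the model of Section 2, PSRL satisfies*
$$\mathrm{BayesRegret}(T)\le14\,B\sqrt{(m+d)\,K\;\mathbb E\log\det A_{K+1}}.\tag{5}$$
*In particular, under (A1) and (A2),*
$$\mathrm{BayesRegret}(T)\le28\big(R_{\max}\sqrt H+\sigma_r\big)\,d\sqrt{T\log\Big(1+\frac{2C_1T}{d\sigma^2}\Big)}.\tag{6}$$
*This is $\tilde O(d\sqrt{HT})$, and hence $\tilde O(H^{3/2}d\sqrt T)$.*

*Proof.* Let $\mathcal F_k$ be generated by $\mathcal H_k$, $\Theta^*$ and $\Theta^k$. Given $\mathcal F_k$, both $\mu^k$ and $Z_k$ are fixed, and episode $k$ is a run of $\mu^k$ in $\Theta^*$. Lemmas 1 and 2 give
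$$\tilde\Delta_k\le\big(b(\Theta^k)+b(\Theta^*)\big)\cdot\sqrt{3+\|Z_k\|^2}\cdot\sqrt{\mathbb E[g_k\mid\mathcal F_k]}.$$
Apply Hölder's inequality with exponents $4,4,2$. Since $\Theta^k$ has the same law as $\Theta^*$, Lemma 3 gives
$$\mathbb E[\tilde\Delta_k]\le2B\cdot7\sqrt{m+d}\cdot\sqrt{\mathbb Eg_k}.$$
By Cauchy–Schwarz and telescoping,
$$\sum_{k=1}^K\sqrt{\mathbb Eg_k}\le\sqrt{K\,\mathbb E\log\det A_{K+1}}.$$
Together with (3), this proves (5).

For (6), AM–GM applied to the eigenvalues of $A_{K+1}$ gives
$$\log\det A_{K+1}\le d\log\Big(1+\frac1d\sum_{k,i}\|x_{k,i}\|^2\Big).\tag{7}$$
Under (A2) the sum is at most $2TC_1/\sigma^2$. Now substitute $B=HR_{\max}+\sigma_r\sqrt H$, $m+d\le2d$ and $K\le2T/H$ into (5). $\square$

**Remark.** The factor $H$ is saved because Lemma 1 pays for the size of the return once per episode, while Lemma 2 credits all $H$ observations. Fan and Ming pay at every step and credit one observation per episode. Working with moments in place of confidence sets follows the linear bandit analyses of Kalkanlı and Özgür (2020) and Hamidi and Bayati (2021). By Jensen's inequality in (7), assumption (A2) is needed only in expectation.

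### 3.5 Nonlinear Extension via Feature Representation

The same proof gives Fan and Ming's extension to fixed feature maps. Suppose that
$$\psi(s_{i+1})=W\phi_f(h_i)+\epsilon_{f,i},\qquad r_i=w^\top\phi_r(h_i)+\epsilon_{r,i},$$
and that $s_{i+1}$ is recovered from $\psi(s_{i+1})$ by a known rule. Let all three maps have dimension $O(d_\phi)$, and let the prior covariances be $\Sigma_f$ and $\Sigma_r$. Then (1) holds with
$$x_i=\big(\Sigma_f^{1/2}\phi_f(h_i)/\sigma_f,\ \Sigma_r^{1/2}\phi_r(h_i)/\sigma_r\big),\qquad y_i=\big(\psi(s_{i+1})/\sigma_f,\ r_i/\sigma_r\big),$$
where $\Theta$ is block diagonal with standard Gaussian blocks.

Each row now has a prior covariance $\Lambda\preceq I$. If $X$ has the past inputs as columns, its posterior covariance is $\Lambda-\Lambda X(I+X^\top\Lambda X)^{-1}X^\top\Lambda$. For invertible $\Lambda$ this equals $(\Lambda^{-1}+XX^\top)^{-1}\preceq A_k^{-1}$, and the bound extends to singular $\Lambda$ by continuity.

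The proof used the model only through (1) and this covariance bound for independent Gaussian rows. So (5) holds with $m=\dim y_i$ and $d=\dim x_i$. For bounded features and $B=O(H)$, the regret is $\tilde O(d_\phi\sqrt{HT})$.

## 4. Conclusion

The regret bound for PSRL with linear kernels follows from a change of measure over a whole episode, a determinant inequality and the norm of a Gaussian matrix. This argument proves the theorem of Fan and Ming, improves it by a factor of $H$, and accounts for the dependence of the visited states on the true and sampled models. Like the original theorem, it concerns exact posterior sampling and exact planning.

## Supplemental Materials

The proof of Theorem 1 is complete above. These appendices show that its conclusion survives when the idealizations (A1) and (A2) are removed or made exact.

### A. Removing the bound on visited states

In place of (A2), assume only that $\|a\|\le R_a$ on $\mathcal A$ and that $\mathbb E\|s_1\|^2<\infty$. The dynamics may be unstable. Let $U$ be $R_a$ plus the largest norm of an initial state or a transition noise in the $K$ episodes.

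In each episode, $\|h_1\|\le U$ and $\|h_{i+1}\|\le\|W^*\|\|h_i\|+U$. By induction, $\|h_i\|\le U(1+\|W^*\|)^{i-1}$. Then (7) and Jensen's inequality give
$$\mathbb E\log\det A_{K+1}\le2dH\log\big(1+\mathbb E\|W^*\|\big)+d\log\Big(1+\frac{2T\|\Sigma_p\|\,\mathbb EU^2}{\sigma^2}\Big).$$
Bounding the spectral norm by the Frobenius norm, and a maximum of squares by their sum, we get
$$\mathbb E\|W^*\|\le\sqrt{d_s\operatorname{tr}\Sigma_p},\qquad\mathbb EU^2\le2R_a^2+2K\,\mathbb E\|s_1\|^2+4Td_s\sigma_f^2.$$
Hence $\mathbb E\log\det A_{K+1}=\tilde O(dH)$, and (5) bounds the regret by $\tilde O(Bd\sqrt T)$. Under (A1) this is $\tilde O(Hd\sqrt T)$, which still implies $\tilde O(H^{3/2}d\sqrt T)$.

### B. Handling exactly bounded rewards

Inequality (5) applies directly to Gaussian reward weights. For example, if $\|\phi_r\|\le1$ in Section 3.5, one may take $b=H\|w\|+\sigma_r\sqrt H$. Then $(\mathbb E\|w\|^4)^{1/4}$ plays the role of $R_{\max}$. If (A1) is to hold exactly, there are three natural ways to modify the model. In each we take $b=HR_{\max}+\sigma_r\sqrt H$.

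**Known reward.** Let $\bar r$ be a known function bounded by $R_{\max}$. Delete the reward coordinate from $y_i$ and put $G=\sum_i\bar r(h_i)$. Lemma 1 needs only that $G$ is a fixed function of the trajectory with second moment at most $b^2$. The proof is therefore unchanged.

**Clipped reward.** Let the agent observe $w^\top h+\epsilon_r$, and let $\bar r^\Theta(h)$ be $w^\top h$ clipped to $[-R_{\max},R_{\max}]$. Values are defined by $G_\Theta=\sum_i\bar r^\Theta(h_i)$, so
$$V_\mu^{\Theta'}-V_\mu^\Theta=\big(\mathbb E_\mu^{\Theta'}G_{\Theta'}-\mathbb E_\mu^\Theta G_{\Theta'}\big)+\mathbb E_\mu^\Theta\big[G_{\Theta'}-G_\Theta\big].$$
The proof of Lemma 1 bounds the first term by $2b\sqrt{\mathbb E_\mu^\Theta\min(3,Q)}$. Clipping is 1-Lipschitz, so
$$|G_{\Theta'}-G_\Theta|\le\min\big(2HR_{\max},\ \sigma_r\sqrt{HQ}\big)\le2b\sqrt{\min(3,Q)}.$$
By Jensen's inequality, the second term obeys the same bound as the first. Theorem 1 thus holds with its constants doubled.

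**Conditioned prior.** Condition the prior on a closed convex set of positive probability, such as $\{\sup_h|w^\top\phi_r(h)|\le R_{\max}\}$ for bounded $\phi_r$. Only Lemma 3 uses the form of the posterior.

We use the following theorem of Hargé (2004). If $Y$ is a Gaussian vector and $X$ has a log-concave density with respect to the law of $Y$, then $\mathbb EF(X-\mathbb EX)\le\mathbb EF(Y-\mathbb EY)$ for every convex $F$.

Given $\mathcal H_k$, let $X=(\Theta^k,\Theta^*)$, and let $Y$ be two independent draws from the unconditioned Gaussian posterior. The density of $X$ relative to $Y$ is a multiple of the indicator of a convex set, so it is log-concave. Take the convex function
$$F(\Theta',\Theta)=\big(3+\|(\Theta'-\Theta)A_k^{1/2}\|^2\big)^2.$$
Within each pair the two means are equal, so the centering cancels. Lemma 3 then follows from its Gaussian case, and (5) holds with the same constant.
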